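# Random Walk Encodings Reach Their Full Power at Length 2n/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative random walk probabilities (RRWP) describe a pair of nodes by the first $K$ powers of the random walk matrix. Ma et al. (2023) proved that, with $K=n$ on $n$-node graphs, this encoding makes the Generalized Distance Weisfeiler–Leman test (GD-WL) strictly stronger than shortest path distances do. Later work showed that walk encodings also capture eigenspace projections, again using at least $n$ powers. We prove that $K=\lceil 2n/3\rceil$ is enough. At this length, the colors of two nodes and their truncated encoding determine the walk probabilities of every length, and hence every spectral distance. The underlying statement holds for all real symmetric matrices. We also prove that $K\ge n/2-8$ is necessary, even on graphs of diameter two. When the 1-WL color classes have at most three nodes, we determine the threshold up to an additive constant: it is $n/2+O(1)$.

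## 1 Introduction

A Graph Transformer without message passing sees the edges of its input through its pairwise encoding. The GRIT model of Ma et al. (2023) uses the probabilities that a random walk from $u$ is at $v$ after $0,1,\dots,K-1$ steps. Their Proposition 3.2 supports this choice: for $K=n$, GD-WL with RRWP is strictly stronger than GD-WL with shortest path distances (SPD).

The parameter $K$ trades memory against expressive power, since the encoding has $Kn^2$ entries. The value $K=n$ looks like a natural barrier. A matrix with $n$ distinct eigenvalues has $n$ linearly independent powers, so a shorter list of powers cannot span the rest. Even a single color class does not prevent this. The hypercube with weights $1,2,4,\dots$ in its coordinate directions is vertex-transitive and has $n$ distinct eigenvalues.

In this work, we show that color refinement nevertheless makes the last third of the powers redundant. There are three results.

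(a) With $K=\lceil 2n/3\rceil$, RRWP is as strong as with infinitely many powers. It then dominates SPD, resistance distance and all other spectral distances together. This weakens the hypothesis of Ma et al. and strengthens their conclusion.

(b) With $K<n/2-8$, RRWP does not even dominate the combination of SPD and resistance distance.

(c) For graphs with small color classes, $K=\lceil n/2\rceil$ suffices, which matches (b).

We do not close the gap between $1/2$ and $2/3$ for general graphs.

## 2 Related Work

**Distance Encodings and GD-WL.** Zhang et al. (2023) introduced GD-WL, together with the Graphormer-GD model, which combines SPD with resistance distance (RD). Ma et al. (2023) compared RRWP with SPD in this framework. Zhang et al. (2024) bounded the common spectral distances by a test based on eigenspace projections (EPWL), and showed that EPWL is strictly weaker than 3-WL.

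**Walks and Eigenspace Projections.** Arvind et al. (2024) characterized spectral invariants by walk counts. Black et al. (2024, Theorem 4.6) showed that linearly many Laplacian powers dominate spectral kernels. The closest earlier upper bound is that of Gai et al. (2025, Lemma 3.17): refinement with the $n$ powers $\mathbf A^0,\dots,\mathbf A^{n-1}$ is equivalent to refinement with the eigenspace projections of $\mathbf A$. Their equivalence holds round by round. Ours concerns the stable coloring, for which it lowers $n$ to $\lceil 2n/3\rceil$.

**Truncated Encodings.** Flora et al. (2026, Theorem 4.2) showed that $\Omega(n)$ adjacency powers can be needed to match eigenspace projections. The standard example of one cycle against two cycles of half the length gives about $n/4$. For closed walks from a single node, without refinement, Fuhlbrück et al. (2024) showed that the bound from linear algebra, about $2n$ steps, is tight up to an additive constant. The saving proved here therefore has no counterpart in that setting.

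**Borrowed Tools.** Simple eigenvectors have equal absolute values on cospectral nodes, a fact used for walk-regular graphs by Godsil and McKay (1980). Our averaging over pairs follows the proof of the Plotkin (1960) bound. The lower bound uses the decomposition of a two-fold cover into an unsigned and a signed part (Bilu and Linial, 2006).

## 3 Methodology and Theory

We first fix notation and then state the upper and lower bounds. All proofs are in Appendix A.

### 3.1 Truncated Random Walk Encodings

Graphs are finite, simple and undirected, and have no isolated nodes. Let $\mathbf A$ be the adjacency matrix, $\mathbf D$ the diagonal matrix of degrees $d_u$, and $\mathbf M=\mathbf D^{-1}\mathbf A$. The RRWP encoding is
$$\mathbf P_{u,v}=[\mathbf I,\mathbf M,\dots,\mathbf M^{K-1}]_{u,v}\in\mathbb R^K .$$
Given any pairwise encoding $d$, GD-WL starts from a constant coloring and iterates
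$$\chi^{t}(u)=\mathrm{hash}\big(\{\!\!\{(d(u,v),\chi^{t-1}(v)):v\in\mathcal V\}\!\!\}\big).$$
It distinguishes two graphs if their color multisets differ in some round. We write $\mathrm{RRWP}_K$ for GD-WL with $d=\mathbf P$, and $\mathrm{RRWP}_\infty$ for the version that uses all powers of $\mathbf M$.

Let $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}=\sum_\lambda\lambda\Pi_\lambda$ be the spectral decomposition. By a *spectral distance* we mean any function, possibly vector-valued, of
$$d_u,\quad d_v,\quad\big\{(\lambda,\Pi_\lambda(u,u),\Pi_\lambda(v,v),\Pi_\lambda(u,v))\big\}_\lambda .$$
Since $\mathbf M^j(u,v)=\sqrt{d_v/d_u}\sum_\lambda\lambda^j\Pi_\lambda(u,v)$, this class contains untruncated RRWP, SPD, personalized PageRank and the heat kernel of the walk. It contains the EPWL encoding for the normalized Laplacian. It also contains RD, which within a connected component equals (Lovász, 1993)
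$$\sum_{\lambda\ne1}\frac1{1-\lambda}\left(\frac{\Pi_\lambda(u,u)}{d_u}+\frac{\Pi_\lambda(v,v)}{d_v}-\frac{2\Pi_\lambda(u,v)}{\sqrt{d_ud_v}}\right).$$

### 3.2 Theory: 2n/3 Powers Determine All Powers

Take two real symmetric $n\times n$ matrices indexed by disjoint node sets, which we call the two *sides*. We write $S$ for either matrix, and consider entries $S^j(u,v)$ only for $u,v$ on the same side. Let $\chi$ be a coloring of all $2n$ nodes.

Two pairs $(u,v)$ and $(\tilde u,\tilde v)$ are *$K$-matched* if
$$\chi(u)=\chi(\tilde u),\qquad\chi(v)=\chi(\tilde v),\qquad S^j(u,v)=S^j(\tilde u,\tilde v)\quad(0\le j<K).$$
The coloring is *$K$-stable* if it has the following two properties.

- Each color occurs equally often on the two sides.
- Whenever $\chi(u)=\chi(\tilde u)$, there is a bijection $z\mapsto\tilde z$ from the side of $u$ to the side of $\tilde u$ such that $(u,z)$ and $(\tilde u,\tilde z)$ are $K$-matched for all $z$. The nodes $u$ and $\tilde u$ may lie on the same side.

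**Proposition 3.1.** *Let $\chi$ be a $K$-stable coloring with $c$ colors, where $K\ge2$ and $3K\ge 2n-c$. Then any two $K$-matched pairs satisfy $S^j(u,v)=S^j(\tilde u,\tilde v)$ for all $j\ge0$.*

The proof is in Appendix A.2. A difference that the first $K$ powers miss must involve more than $K$ eigenvalues, and many of these must be simple. An averaging argument then finds two nodes of one color at which many eigenvectors take opposite values. Stability turns these two nodes into two orthogonal subspaces of $\mathbb R^n$ whose dimensions sum to more than $n$.

Proposition 3.1 applies directly to adjacency and Laplacian powers, with or without edge weights and node attributes. For random walks it gives our main result, proved in Appendix A.3.

**Proposition 3.2.** *Let $K\ge\max\{2,2n/3\}$. On graphs with at most $n$ nodes:*

*(a) $\mathrm{RRWP}_K$ distinguishes exactly the same graphs as $\mathrm{RRWP}_\infty$, and gives the same stable partition of the nodes of each graph;*

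*(b) $\mathrm{RRWP}_K$ is at least as strong as GD-WL with any spectral distance;*

*(c) if $n\ge6$, then $\mathrm{RRWP}_K$ is strictly stronger than GD-WL with SPD.*

The proof also gives a statement about individual pairs. Every spectral distance between $u$ and $v$ is a function of $\mathbf P_{u,v}$ and the stable colors of $u$ and $v$.

### 3.3 Theory: n/2 Powers Are Necessary

**Proposition 3.3.** *For every $L\ge1$ there are two graphs with $4L+19$ nodes, diameter two, and 1-WL color classes of size at most two, such that:*

*(a) $\mathrm{RRWP}_{2L+2}$ does not distinguish them;*

*(b) $\mathrm{RRWP}_{2L+3}$ distinguishes them, and so does GD-WL with the pair $(\mathrm{SPD},\mathrm{RD})$.*

The construction is in Appendix A.4. It contains two paths whose lengths differ by one. Their contributions cancel until a walk has reached the end of the shorter path and returned.

Let $K^*(n)$ be the least $K$ for which $\mathrm{RRWP}_K$ is as strong as $\mathrm{RRWP}_\infty$ on graphs with at most $n$ nodes. Taking $L=\lfloor (n-19)/4\rfloor$ gives
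$$\frac n2-8\;\le\;K^*(n)\;\le\;\left\lceil\frac{2n}3\right\rceil\qquad(n\ge23).$$
The same bounds hold for the least $K$ at which RRWP dominates the $(\mathrm{SPD},\mathrm{RD})$ encoding of Graphormer-GD. In particular, no function of the diameter bounds the required $K$.

### 3.4 Theory: The Threshold for Small Color Classes

**Proposition 3.4.** *On graphs with at most $n$ nodes whose 1-WL color classes have size at most three, parts (a) and (b) of Proposition 3.2 hold for every $K\ge\max\{2,n/2\}$.*

The proof is in Appendix A.5. The graphs of Proposition 3.3 belong to this class, so for $n\ge 23$ its threshold lies between $n/2-8$ and $\lceil n/2\rceil$.

## 4 Conclusion

GD-WL with RRWP reaches its full power with $\lceil 2n/3\rceil$ powers, although these need not span the remaining ones. About $n/2$ powers are necessary, and that many suffice when color classes are small. The correct constant for general graphs remains open, and we conjecture that it is $1/2$. Our results concern exact encodings and stable colorings. They do not address numerical precision or networks of fixed depth.

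## References

- Arvind, V., Fuhlbrück, F., Köbler, J., and Verbitsky, O. On a hierarchy of spectral invariants for graphs. STACS, 2024. arXiv:2310.04391.
- Bilu, Y. and Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
- Black, M., Wan, Z., Mishne, G., Nayyeri, A., and Wang, Y. Comparing graph transformers via positional encodings. ICML, 2024. arXiv:2402.14202.
- Flora, J., Black, M., Wong, W.-K., and Nayyeri, A. Understanding truncated positional encodings for graph neural networks. ICML, 2026. arXiv:2606.13671.
- Fuhlbrück, F., Köbler, J., Verbitsky, O., and Zhukovskii, M. Gathering information about a graph by counting walks from a single vertex. 2024. arXiv:2409.03690.
- Gai, J., Du, Y., Zhang, B., Maron, H., and Wang, L. Homomorphism expressivity of spectral invariant graph neural networks. ICLR, 2025. arXiv:2503.00485.
- Godsil, C. D. and McKay, B. D. Feasibility conditions for the existence of walk-regular graphs. *Linear Algebra and its Applications*, 1980.
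- Lovász, L. Random walks on graphs: a survey. In *Combinatorics, Paul Erdős is Eighty*, 1993.
- Ma, L., Lin, C., Lim, D., Romero-Soriano, A., Dokania, P. K., Coates, M., Torr, P. H. S., and Lim, S.-N. Graph inductive biases in transformers without message passing. ICML, 2023. arXiv:2305.17589.
- Plotkin, M. Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 1960.
- Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. ICLR, 2023. arXiv:2301.09505.
- Zhang, B., Zhao, L., and Maron, H. On the expressive power of spectral invariant graph neural networks. ICML, 2024. arXiv:2406.04336.

## A Proofs of Theoretical Results

### A.1 Spectral Preliminaries

Let $\chi$ be $K$-stable with $c$ colors, let $K\ge2$, and put $m=n-c$. We write $e_u$ for the standard basis vector of a node $u$. On each side, let $Q$ be the orthogonal projection onto the vectors that are constant on color classes.

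By stability, the sum of $S(u,z)$ over the nodes $z$ of color $b$ is a number $B(a,b)$ that depends only on $b$ and $a=\chi(u)$. Hence $S$ preserves the image of $Q$. Being symmetric, it also preserves $\ker Q$, which has dimension $m$.

Let $\Lambda$ be the set of eigenvalues of $S$ on $\ker Q$, taken over both sides. On each side, let $E_\lambda$ be the orthogonal projection onto the $\lambda$-eigenspace inside $\ker Q$. If $u,v$ have colors $a,b$, and $n_b$ nodes on each side have color $b$, then
$$S^j(u,v)=\frac{B^j(a,b)}{n_b}+\sum_{\lambda\in\Lambda}\lambda^jE_\lambda(u,v)\qquad(j\ge0).\tag{1}$$

Put $y(u,v)=(E_\lambda(u,v))_{\lambda\in\Lambda}$. Call a vector $\delta\in\mathbb R^\Lambda$ *null* if $\sum_\lambda g(\lambda)\delta_\lambda=0$ for every polynomial $g$ of degree less than $K$.

**Lemma A.1.** *Suppose that $2K-2\ge m$.*

*(i) Each $\lambda\in\Lambda$ has the same multiplicity in $\ker Q$ on both sides, and $E_\lambda(u,u)$ depends only on $\lambda$ and $\chi(u)$.*

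*(ii) If $(u,v)$ and $(\tilde u,\tilde v)$ are $K$-matched, then $y(u,v)-y(\tilde u,\tilde v)$ is null.*

*(iii) A nonzero null vector has at least $K+1$ nonzero coordinates.*

*Proof.* For $i,j<K$, stability shows that $S^{i+j}(u,u)=\sum_zS^i(u,z)S^j(u,z)$ depends only on $\chi(u)$. By (1), the same is true of $\sum_\lambda\lambda^jE_\lambda(u,u)$ for $0\le j\le m$.

Summing over $u$, we find that the $m$ eigenvalues on the two sides have the same first $m$ power sums. By Newton's identities they agree as multisets. In particular $|\Lambda|\le m$, and inverting a Vandermonde matrix shows that $\chi(u)$ determines $E_\lambda(u,u)$. This proves (i).

Part (ii) follows from (1). Part (iii) holds because a polynomial of degree less than $K$ can take arbitrary values at $K$ distinct points. ∎

Under this hypothesis, call $\lambda\in\Lambda$ *simple* if $E_\lambda$ has rank one on each side. Let $s$ be the number of simple eigenvalues and let $t=|\Lambda|-s$. Then
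$$s+2t\le m.\tag{2}$$
For simple $\lambda$ we have
$$E_\lambda(u,v)^2=E_\lambda(u,u)\,E_\lambda(v,v),\tag{3}$$
so the colors of $u$ and $v$ determine $E_\lambda(u,v)$ up to sign.

### A.2 Proof of Proposition 3.1

The hypothesis says that
$$3K\ge n+m\ge2m+1 .\tag{4}$$
If $m\le2$, then $2K-2\ge m$ because $K\ge2$. If $m\ge3$, then $2K-2\ge(4m-4)/3>m-1$. So Lemma A.1 applies in both cases.

By (1), it suffices to show that $K$-matched pairs have the same vector $y$. Suppose instead that $(u,v)$ and $(\tilde u,\tilde v)$ are $K$-matched and $y(u,v)\ne y(\tilde u,\tilde v)$. Take a bijection $z\mapsto\tilde z$ given by stability for $u$ and $\tilde u$. After exchanging two images if necessary, it sends $v$ to $\tilde v$.

Let $C$ be the color class of $v$ on the side of $u$, and define the null vectors
$$\delta^w=y(u,w)-y(\tilde u,\tilde w)\qquad(w\in C).$$
They are not all zero. Since $E_\lambda Q=0$, they sum to zero.

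**Step 1: two of these vectors are negatives of each other.** Let $R=\{w\in C:\delta^w\ne0\}$ and $r=|R|$, so that $r\ge2$. Fix a simple $\lambda$. By (3), the nonzero numbers among $\delta^w_\lambda$, $w\in R$, all have the same absolute value. Their sum is zero, so some number $p$ of them are positive and the same number are negative. The remaining $q=r-2p$ entries are zero.

The number of ordered pairs of distinct $w,w'\in R$ with $\delta^w_\lambda+\delta^{w'}_\lambda=0$ is therefore
$$2p^2+q(q-1)=\frac{r(r-1)}3+\frac23(p-q)(p-q+1)\ge\frac{r(r-1)}3 .$$
The inequality holds because $p-q$ is an integer.

Averaging over pairs gives distinct $w,w'\in R$ such that $\delta^w+\delta^{w'}$ vanishes at $s/3$ or more simple eigenvalues. By (2) and (4), this null vector has at most $2s/3+t\le2m/3<K$ nonzero coordinates. By Lemma A.1(iii) it is zero. Thus
$$\delta:=\delta^w=-\delta^{w'}\ne0 .$$

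Let $\Lambda_-$ be the set of simple $\lambda$ with $\delta_\lambda\neq0$, and let $\ell=|\Lambda\setminus\Lambda_-|$. Lemma A.1(iii) gives $|\Lambda|\ge K+1$ and $|\Lambda_-|\ge K+1-t$. Together with (2) and (4), this yields
$$\ell\le m-K-1,\qquad 2\ell<K,\qquad|\Lambda_-|>K-\ell .\tag{5}$$
Define the polynomial $f(X)=\prod_{\lambda\in\Lambda\setminus\Lambda_-}(X-\lambda)$, which has degree $\ell$.

Call two nodes $z,z'$ on one side *opposite* if $E_\lambda e_{z'}=-E_\lambda e_z$ for all $\lambda\in\Lambda_-$. For $\lambda\in\Lambda_-$, equation (3) forces
$$E_\lambda(u,w)=-E_\lambda(u,w')=\frac{\delta_\lambda}2,\qquad E_\lambda(\tilde u,\tilde w)=-E_\lambda(\tilde u,\tilde w')=-\frac{\delta_\lambda}2 .$$
These numbers are nonzero and $E_\lambda$ has rank one. Hence $w,w'$ are opposite, $\tilde w,\tilde w'$ are opposite, and $E_\lambda e_w\neq0$ for all $\lambda\in\Lambda_-$.

**Step 2: a subspace of dimension $K$.** By stability for $\tilde w$ and $w$, there is $w''\in C$ such that $(w,w'')$ and $(\tilde w,\tilde w')$ are $K$-matched. The vector $\eta=y(w,w'')-y(\tilde w,\tilde w')$ is null. For $\lambda\in\Lambda_-$, Lemma A.1(i) and the fact that $\tilde w,\tilde w'$ are opposite give
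$$\eta_\lambda=E_\lambda(w,w'')+E_\lambda(w,w)=\tfrac12\|E_\lambda(e_w+e_{w''})\|^2\ge0 .$$

Since $\deg f^2<K$, we have $\sum_{\lambda\in\Lambda_-}f(\lambda)^2\eta_\lambda=0$. So $\eta$ vanishes on $\Lambda_-$, and $w,w''$ are opposite. Now $\eta$ has at most $\ell<K$ nonzero coordinates, so $\eta=0$. Using Lemma A.1(i) again, we obtain
$$\|E_\lambda(e_w-e_{w''})\|=\|E_\lambda(e_{\tilde w}-e_{\tilde w'})\|\qquad\text{for all }\lambda\in\Lambda .\tag{6}$$

The identity $2\delta=\delta^w-\delta^{w'}$ reads
$$2\delta_\lambda=e_u^\top E_\lambda(e_w-e_{w'})-e_{\tilde u}^\top E_\lambda(e_{\tilde w}-e_{\tilde w'}).$$
By (6), whenever $\delta_\lambda\ne0$, at least one of $E_\lambda(e_w-e_{w'})$ and $E_\lambda(e_w-e_{w''})$ is nonzero. For all but finitely many $\theta\in\mathbb R$, the vector
$$x=(e_w-e_{w'})+\theta\,(e_w-e_{w''})$$
therefore satisfies $E_\lambda x\ne0$ for at least $K+1$ eigenvalues $\lambda$. Fix such a $\theta$. No nonzero polynomial in $S$ of degree less than $K$ annihilates $x$, so
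$$\mathcal X=\operatorname{span}\{x,Sx,\dots,S^{K-1}x\}$$
has dimension $K$.

**Step 3: an orthogonal subspace of dimension at least $K-\ell$.** For nodes $z_0,z$ on the side of $w$, define
$$\Phi(z_0,z)=\Big(\sum_{\lambda\in\Lambda}\lambda^jf(\lambda)E_\lambda(z_0,z)\Big)_{0\le j<K-\ell}.$$
The polynomials $X^jf(X)$ appearing here have degree less than $K$. So $\Phi$ takes equal values on $K$-matched pairs. Only eigenvalues in $\Lambda_-$ contribute to the sum, so
$$\Phi(w',z)=\Phi(w'',z)=-\Phi(w,z)\qquad\text{for all }z.\tag{7}$$

Consider the $n\times(K-\ell)$ matrix with rows $\Phi(w,z)$. Its columns are $\sum_{\lambda\in\Lambda_-}\lambda^jf(\lambda)E_\lambda e_w$. The vectors $f(\lambda)E_\lambda e_w$, $\lambda\in\Lambda_-$, are nonzero and mutually orthogonal, and by (5) there are more than $K-\ell$ of them. By the Vandermonde determinant, the matrix has rank $K-\ell$.

Partition the side of $w$ by placing $z$ and $z'$ in the same part when $\Phi(w,z')=\pm\Phi(w,z)$. The rows in one part span a space of dimension at most one. There are therefore at least $K-\ell$ parts.

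Let $z\mapsto z'$ be a bijection given by stability for $w$ and $w'$. By (7),
$$\Phi(w,z)=\Phi(w',z')=-\Phi(w,z'),$$
so this bijection maps each part $Z$ onto itself. It follows that
$$\sum_{z\in Z}S^j(w,z)=\sum_{z\in Z}S^j(w',z)\qquad(0\le j<K).$$
The same argument applies to $w''$. Hence the indicator vector of every part is orthogonal to $\mathcal X$.

The indicator vectors of the parts are linearly independent. Counting dimensions and using (5) gives
$$n\ge K+(K-\ell)\ge3K-m+1,$$
which contradicts (4). ∎

### A.3 Proof of Proposition 3.2

Let $G$ and $H$ be graphs that $\mathrm{RRWP}_K$ does not distinguish. They may be two copies of one graph. They have the same order, which we may take to be $n$.

Since $\mathbf P$ includes $\mathbf I$, each round refines the previous one. The joint coloring of $G$ and $H$ therefore reaches a stable partition $\chi$. Each color is equally frequent in the two graphs, and nodes $u$ of the same color have the same multiset $\{\!\!\{(\mathbf P_{u,z},\chi(z))\}\!\!\}_z$. In particular, the color of $u$ determines $d_u$, which is the number of $z$ with $\mathbf M(u,z)>0$.

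Let $S=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Since $S^j(u,v)=\sqrt{d_u/d_v}\,\mathbf M^j(u,v)$, the coloring $\chi$ is $K$-stable for $S$. By Proposition 3.1, the triple $(\chi(u),\chi(v),\mathbf P_{u,v})$ determines $S^j(u,v)$ for every $j$.

A bijection given by stability sends $u$ to $\tilde u$, because it preserves $S^0$. So $(u,u)$ and $(\tilde u,\tilde u)$ are $K$-matched whenever $\chi(u)=\chi(\tilde u)$, and $\chi(u)$ determines $S^j(u,u)$ for every $j$. Taking traces shows that the two matrices $S$ have the same spectrum. By Vandermonde inversion, the triple above determines $\Pi_\lambda(u,u)$, $\Pi_\lambda(v,v)$ and $\Pi_\lambda(u,v)$ for all $\lambda$. It thus determines every spectral distance $d(u,v)$.

Consequently the multiset $\{\!\!\{(d(u,z),\chi(z))\}\!\!\}_z$ depends only on $\chi(u)$. By induction on the rounds, the colors of GD-WL with $d$ are constant on the classes of $\chi$. That test therefore neither distinguishes $G$ from $H$ nor splits a class of $\chi$. This proves (b). Part (a) follows, because untruncated RRWP is a spectral distance that determines $\mathbf P$.

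For (c), take $K_{3,3}$ and the triangular prism. Both are 3-regular graphs on six nodes with diameter two, so GD-WL with SPD does not distinguish them. Only the prism has adjacent nodes $u,v$ with $\mathbf M^2(u,v)>0$, so $\mathrm{RRWP}_K$ distinguishes them for every $K\ge3$. ∎

### A.4 Proof of Proposition 3.3

**Construction.** We define a graph $G_\sigma$ for each $\sigma\in\{+1,-1\}$. Take the $2L+7$ labels
$$u_1,\ u_2,\ v_1,\ v_2,\qquad p_0,\dots,p_L,\qquad q_0,\dots,q_{L+1},$$
and create two nodes $a^+,a^-$ for each label $a$. To *join* labels $a,b$ with sign $\varepsilon$ means to add the two edges $a^\tau b^{\varepsilon\tau}$, $\tau=\pm$. For $i,i'\in\{1,2\}$, make the following joins.

| Labels | Sign |
|---|---|
| consecutive $p$'s, and consecutive $q$'s | $+1$ |
| $u_ip_0$ and $u_iq_0$ | $+1$ |
| $v_ip_0$ | $\sigma$ |
| $v_iq_0$ | $-\sigma$ |
| $u_iv_{i'}$ | $(-1)^{i+i'}$ |

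Next add five single nodes, each with its own label. For $a\in\{u_1,u_2,v_1,v_2\}$, add a node $h_a$ adjacent to $a^+$ and $a^-$. Add the edges $h_{u_1}h_{u_2}$ and $h_{u_1}h_{v_1}$. Finally, add a node $o$ adjacent to all other nodes.

The graph has $4L+19$ nodes and diameter two. Apart from $o$, its degrees are as follows.

| Degree | Labels |
|---|---|
| 6 | $u_1,u_2,v_1,v_2,p_0,q_0$ |
| 5 | $h_{u_1}$ |
| 4 | $h_{u_2},h_{v_1}$ |
| 3 | $h_{v_2}$ and the interior labels of the two paths |
| 2 | $p_L,q_{L+1}$ |

**The 1-WL classes.** The 1-WL test recovers all labels, in the same way in both graphs:

- Degrees identify $o$ and $h_{u_1}$. The degree-6 neighbors of $h_{u_1}$ are $u_1^\pm$.
- The degree-6 nodes with a degree-4 neighbor are $u_2^\pm$ and $v_1^\pm$. Of these, only $v_1^\pm$ have a neighbor labeled $u_1$.
- Among the remaining degree-6 nodes, only $v_2^\pm$ have no neighbor labeled $v_1$. Each $h_a$ is now identified by its degree and its neighbors.
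- The other nodes induce four paths, rooted at their degree-6 ends. On these, 1-WL determines the length of the path and the position in it.

So the 1-WL classes have size at most two.

**Reduction to a signed matrix.** Let $S_\sigma=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ in $G_\sigma$. Exchanging $a^+$ with $a^-$ for all $a$ is an automorphism. It splits the space into even and odd vectors. On even vectors, $S_\sigma$ does not depend on $\sigma$.

The odd vectors have the orthonormal basis $\hat a=(e_{a^+}-e_{a^-})/\sqrt2$. In this basis, $S_\sigma$ acts by a matrix $T_\sigma$ whose entry for a join $ab$ of sign $\varepsilon$ is $\varepsilon/\sqrt{d_ad_b}$. Its other entries are zero. Thus
$$S_\sigma^j(a^\tau,b^{\tau'})=\omega_j(a,b)+\tfrac12\,\tau\tau'\,T_\sigma^j(a,b),\tag{8}$$
where $\omega_j$ does not depend on $\sigma$. Entries of $S_\sigma^j$ that involve a single node depend only on $j$ and the two labels.

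Put $U_\pm=(\hat u_1\pm\hat u_2)/\sqrt2$ and $V_\pm=(\hat v_1\pm\hat v_2)/\sqrt2$. Then
$$T_\sigma U_-=\tfrac13V_-,\qquad T_\sigma V_-=\tfrac13U_-,$$
$$T_\sigma U_+=\tfrac{\sqrt2}6(\hat p_0+\hat q_0),\qquad T_\sigma V_+=\sigma\tfrac{\sqrt2}6(\hat p_0-\hat q_0).$$
So $\operatorname{span}\{U_-,V_-\}$ is invariant, and changing $\sigma$ conjugates $T_\sigma$ by the reflection $V_+\mapsto-V_+$. The entries $T^j_\sigma(a,b)$ therefore fall into three cases.

1. If neither or both of $a,b$ lie in $\{v_1,v_2\}$, the entry does not depend on $\sigma$.
2. If one of them lies in $\{v_1,v_2\}$ and the other is a path label, then $T_\sigma^j(a,b)=\sigma T_{+1}^j(a,b)$.
3. In the remaining case, with $\beta_j=U_+^\top T_{+1}^jV_+$, we have $T_\sigma^j(u_i,v_{i'})=\tfrac12(-1)^{i+i'}U_-^\top T_{+1}^jV_-+\tfrac12\sigma\beta_j$.

The number $\beta_j$ is the total weight of the length-$j$ walks from $U_+$ to $V_+$ in the weighted graph that $T_{+1}$ defines on $U_+$, $V_+$ and the path labels. Consider the walks that avoid $p_L$ and $q_L$. Exchanging $p_i$ with $q_i$ for all $i<L$ permutes these walks. It also negates their weights, because each walk traverses edges at $V_+$ an odd number of times. Their total weight is therefore zero.

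Every other walk has length at least $2L+2$. Exactly two have this length: one turns at $p_L$ and the other at $q_L$. Since these labels have degrees 2 and 3, the two weights are $\kappa/2$ and $-\kappa/3$ for some $\kappa>0$. Hence
$$\beta_j=0\quad(0\le j\le2L+1),\qquad\beta_{2L+2}\ne0 .\tag{9}$$

**Part (a).** By (9) and the three cases, for each pair of labels the sequence $(T_\sigma^j(a,b))_{j\le2L+1}$ is independent of $\sigma$ up to one overall sign. By (8), this sign and the choice of $\tau$ can only exchange the two sequences $(S^j_\sigma(a^\tau,b^+))_{j\le 2L+1}$ and $(S^j_\sigma(a^\tau,b^-))_{j\le 2L+1}$.

The coloring by labels is therefore $(2L+2)$-stable for $S_{+1}$ and $S_{-1}$. Labels determine degrees, so the same bijections preserve the corresponding entries of $\mathbf M^j$. By induction on the rounds, the colors of $\mathrm{RRWP}_{2L+2}$ depend only on labels. This test does not distinguish the two graphs.

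**Part (b).** Both tests refine 1-WL and detect adjacency. The only edges between the labels $u_1$ and $v_1$ are $u_1^+v_1^+$ and its automorphic image $u_1^-v_1^-$. It suffices to show that the encoding of $(u_1^+,v_1^+)$ depends on $\sigma$. For $\mathrm{RRWP}_{2L+3}$, this follows from (8), case 3 and (9).

For RD, let $N_\sigma$ be the restriction of $\mathbf D-\mathbf A$ to the odd vectors. It is positive definite because $G_\sigma$ is connected. The resistance between $u_1^+$ and $v_1^+$ is the quadratic form of the pseudoinverse of $\mathbf D-\mathbf A$ at $e_{u_1^+}-e_{v_1^+}$. Its even part does not depend on $\sigma$, and its odd part is
$$\tfrac12(\hat u_1-\hat v_1)^\top N_\sigma^{-1}(\hat u_1-\hat v_1).$$
The matrix $N_\sigma$ has the same invariant plane and the same reflection property as $T_\sigma$. So the only term that depends on $\sigma$ is $-\tfrac\sigma2\,U_+^\top N_{+1}^{-1}V_+$.

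To see that this term is nonzero, take Schur complements in $N_{+1}$ along the two paths, starting at their far ends. This leaves the diagonal entries $\gamma=6-1/\rho_L$ at $p_0$ and $\gamma'=6-1/\rho_{L+1}$ at $q_0$, where $\rho_1=2$ and $\rho_{i+1}=3-1/\rho_i$. The sequence $\rho_i$ is strictly increasing, so $\gamma\ne\gamma'$.

Eliminating $p_0$ and $q_0$ then leaves a positive definite $2\times2$ matrix on $U_+,V_+$ with off-diagonal entry $-2(1/\gamma-1/\gamma')\ne0$. The off-diagonal entry of its inverse is $U_+^\top N_{+1}^{-1}V_+$, which is therefore nonzero. ∎

### A.5 Proof of Proposition 3.4

Take $G$, $H$, $\chi$ and $S$ as in Appendix A.3. The coloring $\chi$ refines the 1-WL coloring, so its classes have at most three nodes on each side. If $c\ge2$, then $2K-2\ge n-2\ge m$. If $c=1$, then $m\le2\le2K-2$. So Lemma A.1 applies.

Let $\varphi\in\ker Q$ be a unit eigenvector for a simple $\lambda$. On each color class, $\varphi$ sums to zero and $\varphi(u)^2=E_\lambda(u,u)$ is constant. Hence $\varphi$ vanishes on all classes of size one or three.

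All such eigenvectors thus lie in the span of the vectors $e_z-e_{z'}$, where $\{z,z'\}$ ranges over the classes of size two. This span has dimension at most $c$, so $s\le c$. By (2),
$$|\Lambda|=s+t\le\frac{m+s}2\le\frac n2\le K .$$

By Lemma A.1(iii), every null vector is zero. By Lemma A.1(ii) and (1), $K$-matched pairs agree on all powers of $S$. This is the conclusion of Proposition 3.1, and the argument of Appendix A.3 now gives parts (a) and (b) of Proposition 3.2. ∎
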